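# Minimax-optimal quantum spectrum estimation under noisy inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how well the spectrum of a $d$-dimensional state $\rho$ can be estimated from $n$ registers whose joint state is within quantum Wasserstein distance $n\varepsilon$ of $\rho^{\otimes n}$. Visnevskyi and Mančinska proved that the Keyl–Werner estimator has total variation error at most $\varepsilon+O(d/\sqrt n)$ on such inputs. We show that, for all $n$, $d$ and $\varepsilon$, the minimax error has order $\min\{1,\varepsilon+\varphi/\Lambda\}$, where

$$\varphi=\min\Big\{\frac d{\sqrt n},\Big(\frac{d^2}n\Big)^{1/4}\Big\},\qquad \Lambda=\log\Big(e+\min\Big\{d,\frac\varphi\varepsilon\Big\}\Big).$$

One round of weak Schur sampling attains this rate, with a post-processing that does not depend on $\varepsilon$. The lower bound shows that no algorithm achieves the noise floor plus the optimal noiseless rate. At a fixed small precision, $o(d^2)$ copies suffice if and only if the noise tends to zero.

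## 1. Introduction

Spectrum estimation asks for the eigenvalues of an unknown quantum state. The Keyl–Werner algorithm [KW01] performs weak Schur sampling (WSS) and reports the normalised outcome. Recent work has shown that this algorithm tolerates imperfect copies [VM26], and also that it is suboptimal on perfect ones [PSTW26, BST26]. This paper determines how much of the possible improvement remains when the copies are imperfect.

### Setup

Let $\rho$ be a state on $\mathbb C^d$, $d\ge2$, with ordered spectrum $p$. Error is measured by $T(p,q)=\frac12\|p-q\|_1$. For $\varepsilon\in[0,1]$, a state $\omega$ on $(\mathbb C^d)^{\otimes n}$ is an *$\varepsilon$-noisy input for $\rho$* if

$$\|\omega-\rho^{\otimes n}\|_{W_1}\le n\varepsilon,$$

where $W_1$ is the quantum Wasserstein distance of [DMTL21]. The input may be correlated or entangled. The minimax error is

$$R(n,d,\varepsilon)=\inf_{\hat p}\ \sup_{\rho}\ \sup_{\omega\ \varepsilon\text{-noisy for }\rho}\ \mathbb E^\omega\, T(\hat p,p),$$

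with the infimum over all measurements and estimators. Throughout, $\varphi$ and $\Lambda$ are as in the abstract, with $\varphi/0=\infty$.

### Motivation of the problem

The main theorem of [VM26], together with the noiseless lower bound of Wang [Wan26], gives

$$\min\Big\{1,\ \varepsilon+\frac{\varphi}{\log d}\Big\}\ \lesssim\ R(n,d,\varepsilon)\ \le\ \varepsilon+O\Big(\frac d{\sqrt n}\Big).\tag{1}$$

At $\varepsilon=0$ the left side is attained by the algorithm of Bakshi, Singh and Tan [BST26]. One of the two main open questions in [VM26] is whether their robustness guarantee extends to that algorithm, which would make the left side tight. We show that neither side of (1) is tight in general.

### 1.1. Our results

**Result 1** (A better robust estimator, Theorem 6). *There is an estimator $\hat p$, computed from the WSS outcome without knowledge of $\varepsilon$, such that on every $\varepsilon$-noisy input*

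$$\mathbb E^\omega\, T(\hat p,p)\le\varepsilon+O(\varphi/\Lambda).$$

The floor $\varepsilon$ keeps its coefficient one. The statistical term of (1) shrinks by a factor of order at least $\Lambda$.

The estimator returns the spectrum whose *expected* Young diagram is closest to the observed one. The proof has two parts. First, the observed diagram is within $\varepsilon+O(\varphi/\sqrt d)$ of its noiseless mean, on average. Second, the map from spectra to mean diagrams can be inverted to resolution $\varphi/K$ while amplifying errors by only $e^{O(K)}$. Balancing the two gives $K\asymp\Lambda$.

**Result 2** (Optimality, Theorem 10). *For all $n\ge1$, $d\ge2$ and $\varepsilon\in[0,1]$,*

$$R(n,d,\varepsilon)\asymp\min\{1,\ \varepsilon+\varphi/\Lambda\}.$$

For the lower bound we take two spectra with $K$ almost matching moments. We show that their log-likelihoods on typical diagrams differ by roughly $d^22^{-K}$ at most. A transportation inequality then lets a small perturbation give both states the same outcome law.

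**Result 3** (Copy complexity, Corollary 11). *For $\delta$ below an absolute constant and $\varepsilon\le\delta/2$, the number of copies needed for expected error $\delta$ is*

$$\Theta\Big(d^2\min\Big\{\frac1{(\delta\Gamma)^2},\frac1{(\delta\Gamma)^4}\Big\}\Big),\qquad\Gamma=\log\min\Big\{d,\frac\delta\varepsilon\Big\}.$$

### 1.2. Applications

*Drifting and corrupted copies.* A product of states, each within trace distance $\varepsilon$ of $\rho$, is $\varepsilon$-noisy. So is an input in which $\varepsilon n/2$ registers are corrupted arbitrarily [DMTL21]. Result 1 improves the guarantee of [VM26] in both cases.

*Spectrum estimation with $o(d^2)$ copies.* Fix a small $\delta$ and let $d\to\infty$. By Result 3, $o(d^2)$ copies suffice exactly when $\varepsilon\to0$. The full noiseless saving of $\log^4d$ is available exactly when $\varepsilon\le d^{-\Omega(1)}$. When $\varepsilon/\delta$ is a positive constant, the Keyl–Werner algorithm has optimal copy complexity.

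### 1.3. Connections to existing work

*Noiseless spectrum estimation.* Pelecanos, Spilecki, Tang and Wright [PSTW26] were the first to beat Keyl–Werner. Nearly quadratic lower bounds appear in [FOW26], and [Wan26, BST26] settle the rate. The algorithms of [PSTW26, BST26] isolate the small eigenvalues by tomography and then match moments.

We share three tools with [BST26]: unbiased moment estimates from characters, Kantorovich duality, and an approximation whose error vanishes like $\sqrt x$ at the origin. The last is also used in the classical work [HJW18]. Our new ingredient is a *worst-case* bound on the effect of one box on these statistics (Lemma 4), which applies to eigenvalues of all sizes at once.

*Non-i.i.d. inputs.* We use the main theorem of [VM26] as an ingredient, along with the quantum Efron–Stein argument of [DFMO25]. The error of the Keyl–Werner estimator is bounded in terms of two-body marginals in [RGL+26, Lemma 27]. Transport distances are used for robust lower bounds in [ASZ21, ABCL25].

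*Random matrices.* Fitting a predicted spectrum to the observed one is the principle behind the covariance estimator of [LW15]. The reduction of free deconvolution to Cauchy deconvolution [ATV17] suggests a logarithmic modulus, although we do not use that reduction. Lemma 8 is a non-asymptotic relative of the finite-rank asymptotics in [GM05, GP15].

| Paper | Noise | Upper bound | Lower bound (capped at 1) |
|---|---|---|---|
| **This work** | $W_1$ | $\varepsilon+O(\varphi/\Lambda)$ | $\Omega(\varepsilon+\varphi/\Lambda)$ |
| [VM26] | $W_1$ | $\varepsilon+O(d/\sqrt n)$ | $\Omega(\varepsilon+\varphi/\log d)$ |
| [BST26, Wan26] | none | $O(\varphi/\log d)$ | $\Omega(\varphi/\log d)$ |

### Organisation

Section 2 states the results we cite, and Section 3 defines the estimator. Sections 4 and 5 prove the upper and lower bounds. Section 6 lists open questions. Appendix A verifies the known noiseless lower bound in the uniform form that we need.

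## 2. Preliminaries

### 2.1. Notation

Logarithms are natural. The constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, are absolute. A *spectrum* is a non-increasing probability vector in $\mathbb R^d$.

A Young diagram $\lambda$ has $|\lambda|$ boxes and $\ell(\lambda)$ rows. The box in row $i$ and column $j$ has *content* $j-i$. We write $s_\lambda$ for the Schur polynomial, $\chi_\lambda$ for the symmetric group character, and $\dim\lambda$ for its degree. We put $x^{\underline k}=x(x-1)\cdots(x-k+1)$. For distinct nodes, the divided difference is

$$f[x_0,\dots,x_a]=\sum_j\frac{f(x_j)}{\prod_{i\ne j}(x_j-x_i)}.$$

### 2.2. Weak Schur sampling

WSS measures the projectors $\Pi_\lambda$ onto the Schur–Weyl blocks of $(\mathbb C^d)^{\otimes n}$. On $\rho^{\otimes n}$ the outcome has law $P_p(\lambda)=\dim\lambda\cdot s_\lambda(p)$, and we write $\mathbb E_p$ for the corresponding expectation. By [OW16] and [OW17, Theorem 1.4],

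$$\mathbb E_p\|\lambda/n-p\|_1\le d/\sqrt n,\qquad|\mathbb E_p\lambda_i-np_i|\le2\sqrt n.\tag{2}$$

The law $P_p$ is also that of the RSK shape of $n$ independent letters drawn from $p$ (see [OW17]). Appending a letter adds one box, and $\ell(\lambda)$ is the length of the longest strictly decreasing subsequence. A union bound therefore gives

$$\Pr[\ell(\lambda)\ge k]\le n^k/(k!)^2\le2^{-k}\qquad(k\ge4\sqrt n).\tag{3}$$

The same bound holds if the number of letters is Poisson with mean $n$.

For $1\le k\le|\lambda|$ let $p_k^\#(\lambda)=|\lambda|^{\underline k}\,\chi_\lambda(k\text{-cycle})/\dim\lambda$, and let $p_k^\#(\lambda)=0$ for $k>|\lambda|$. A $k$-cycle has expectation $\operatorname{Tr}\rho^k$ in $\rho^{\otimes n}$, so

$$\mathbb E_p\,p_k^\#=n^{\underline k}\sum_ip_i^k,\qquad|p_k^\#(\lambda)|\le|\lambda|^{\underline k}.\tag{4}$$

Let $r\ge\ell(\lambda)$ and $l_j=\lambda_j+r-j$ for $j\le r$. We use Frobenius' formula [Mac95, §I.7],

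$$p_k^\#(\lambda)=\sum_{j=1}^r l_j^{\underline k}\prod_{i\ne j}\Big(1-\frac k{l_j-l_i}\Big),\tag{5}$$

and the one-variable character formula [GP15],

$$\frac{s_\lambda(1+y,1^{r-1})}{s_\lambda(1^r)}=\frac{(r-1)!}{y^{r-1}}\sum_{j=1}^r\frac{(1+y)^{l_j}}{\prod_{i\neq j}(l_j-l_i)}.\tag{6}$$

### 2.3. The quantum Wasserstein distance

The distance $\|\omega-\omega'\|_{W_1}$ is the minimum of $\frac12\sum_i\|X_i\|_1$ over Hermitian decompositions $\omega-\omega'=\sum_{i=1}^nX_i$ with $\operatorname{Tr}_iX_i=0$. It is invariant under local unitaries. Between product states it equals the sum of the trace distances of the factors. The quantum Marton inequality [DMTL21, Theorem 2] states that

$$\|\omega-\rho^{\otimes n}\|_{W_1}\le\sqrt{\tfrac n2\,\mathrm{KL}(\omega\|\rho^{\otimes n})},\tag{7}$$

where $\mathrm{KL}$ is the quantum relative entropy.

**Theorem 1** ([VM26]). *Suppose that $f(\lambda)$ changes by at most $\Delta$ when one box of $\lambda$ is moved. Then $|\mathbb E^\omega f-\mathbb E_pf|\le\Delta\|\omega-\rho^{\otimes n}\|_{W_1}$. In particular, for an $\varepsilon$-noisy input and any fixed vector $q$,*

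$$\mathbb E^\omega\, T(\lambda/n,q)\le\mathbb E_p\,T(\lambda/n,q)+\varepsilon.$$

## 3. The estimator

For a spectrum $q$, let $m(q)=\mathbb E_q[\lambda/n]$ be its *mean diagram*. This is a polynomial in $q$. On outcome $\lambda$ we return any

$$\hat p\in\operatorname*{arg\,min}_{q}\ T\big(m(q),\lambda/n\big).\tag{8}$$

Set $D=\min\{d,\lceil4\sqrt n\rceil\}$, so that $\sqrt{dD/n}\le3\varphi$.

**Lemma 2** (Fluctuations about the mean diagram). *For every spectrum $p$, we have $\mathbb E_p\|\lambda-nm(p)\|_1\le3\sqrt{Dn}$. Consequently, on an $\varepsilon$-noisy input,*

$$\mathbb E^\omega\, T\big(m(\hat p),m(p)\big)\le2\varepsilon+9\varphi/\sqrt d.$$

*Proof.* Give operators the semi-inner product $\operatorname{Tr}[\rho^{\otimes n}X^\dagger Y]$. The maps $\mathcal E_i$ that average register $i$ against $\rho$ are commuting orthogonal projections, so $1-\prod_i\mathcal E_i\preceq\sum_i(1-\mathcal E_i)$. As in [DFMO25], this gives

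$$\operatorname{Var}X\le\sum_i\operatorname{Tr}\big[\rho^{\otimes n}(X-X^{(i)})^2\big]$$

for Hermitian $X$ and any Hermitian operators $X^{(i)}$ acting trivially on register $i$.

Let $X_k$ be the observable $\lambda_k$, and let $X_k^{(i)}$ be the $k$-th row length for WSS on the registers other than $i$. For fixed $i$ the two measurements commute, and by the branching rule their outcomes differ by one box. Thus $\sum_k(X_k-X_k^{(i)})^2=1$, and hence $\sum_k\operatorname{Var}\lambda_k\le n$.

By Cauchy–Schwarz, the first $D$ rows contribute at most $\sqrt{Dn}$ to the expected $\ell^1$ deviation. By (3), the remaining rows contribute at most $2n2^{-4\sqrt n}\le2$. This proves the first claim.

By (8), $T(m(\hat p),m(p))\le2T(\lambda/n,m(p))$. Theorem 1 with $q=m(p)$ now gives the second claim. ∎

## 4. Robustness beyond the Keyl–Werner rate

We must show that spectra with close mean diagrams are close. To do so we construct unbiased estimates of $\sum_ig(np_i)$, for a large class of functions $g$, that are Lipschitz in the diagram.

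### 4.1. A class of entire functions

For $0<B\le1$ and an entire function $f(z)=\sum_kf_kz^k$, define

$$\|f\|_B=\sup_{z\in\mathbb C}|f(z)|e^{-B|\operatorname{Im}\sqrt z|},\qquad(Uf)(l)=\sum_kf_k\,l^{\underline k}\quad(l=0,1,2,\dots).$$

Write $\partial=d/dz$ and $\theta=z\partial$. Note that $(Uf)(l+1)-(Uf)(l)=(U\partial f)(l)$.

**Lemma 3** (Two norm bounds). *For entire functions $f,g$ and integers $a,l\ge0$:*

(i) $|(Uf)(l)|\le4\|f\|_B$;

(ii) $\|\partial^{a+1}\theta^ag\|_B\le(2eB)^{2a}\|g'\|_B$.

*Proof.* (i) The case $l=0$ is immediate. For $l\ge1$, the value $(Uf)(l)$ is $l!$ times the coefficient of $z^l$ in $e^zf(z)$. Cauchy's formula on $|z|=l$, together with $l!\le e\sqrt l\,(l/e)^l$, gives

$$|(Uf)(l)|\le\|f\|_B\,\frac{e\sqrt l}{2\pi}\int_{-\pi}^\pi e^{-2l\sin^2(\alpha/2)+B\sqrt l|\sin(\alpha/2)|}\,d\alpha.$$

The exponent is at most $B^2/4-l\alpha^2/\pi^2$. The factor multiplying $\|f\|_B$ is therefore at most $e^{5/4}\sqrt\pi/2<4$.

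(ii) Assume $a\ge1$, put $f=g'$, and normalise $\|f\|_B=1$. Since $\partial\theta=(\theta+1)\partial$ and $\theta^{\underline j}=z^j\partial^j$,

$$\partial^{a+1}\theta^ag=(\theta+a+1)^af^{(a)}=\sum_{j=0}^ab_j\,z^jf^{(a+j)}.$$

Here $b_j$ is the divided difference of $(x+a+1)^a$ at $0,\dots,j$. By the mean value theorem, $0\le b_j\le\binom aj(3a)^{a-j}$.

Fix $j$ and $z$. Put $r=a+j$ and $\varrho=\max\{(r/B)^2,(r/B)\sqrt{|z|}\}$. If $|w-z|=\varrho$, the two numbers $|\sqrt w\pm\sqrt z|$ have product $\varrho$, and the larger is at least $\max\{\sqrt\varrho,\sqrt{|z|}\}$. The smaller is then at most $r/B$, so $|\operatorname{Im}\sqrt w|\le|\operatorname{Im}\sqrt z|+r/B$.

We also have $\varrho^r=\varrho^{2j}\varrho^{a-j}\ge(r/B)^{2a}|z|^j$. Cauchy's estimate on this circle yields

$$|z^jf^{(r)}(z)|\,e^{-B|\operatorname{Im}\sqrt z|}\le r!\,e^r(B/r)^{2a}\le(eB)^{2a}a^{j-a}.$$

Multiply by $b_j$ and sum, using $\sum_j\binom aj3^{a-j}=4^a$. ∎

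### 4.2. The effect of one box

For an entire function $g(z)=\sum_{k\ge1}g_kz^k$, define

$$F_g(\lambda)=\sum_{k\ge1}g_k\,p_k^\#(\lambda).$$

The sum is finite for each diagram.

**Lemma 4** (Lipschitz bound). *Suppose $\|g'\|_B\le1$. If $\lambda,\lambda'$ are diagrams of any sizes with at most $r$ rows, then*

$$|F_g(\lambda)-F_g(\lambda')|\le4e^{11B\sqrt r}\,\|\lambda-\lambda'\|_1.$$

*Proof.* Passing through the diagram $\lambda\cap\lambda'$ reduces the claim to the case where $\lambda'$ is $\lambda$ with one box added, say in row $j$.

**Step 1** *(divided differences).* Expanding the product in (5) and summing over $k$ gives

$$F_g(\lambda)=\sum_{\emptyset\ne S\subseteq[r]}(-1)^{|S|-1}\,(U\theta^{|S|-1}g)[l_S],\qquad l_S=(l_i)_{i\in S}.$$

Adding the box replaces $l_j$ by $l_j+1$, which differs from every $l_i$. The recursion for divided differences gives

$$F_g(\lambda')-F_g(\lambda)=\sum_{S\ni j}(-1)^{|S|-1}\,(U\theta^{|S|-1}g)[l_S,\,l_j+1].\tag{9}$$

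**Step 2** *(consecutive nodes).* Let $x_0<\dots<x_b$, and let $w\in(x_0,x_b)$ be a new node. Then

$$(x_b-x_0)f[x_0,\dots,x_b]=(w-x_0)f[x_0,\dots,x_{b-1},w]+(x_b-w)f[x_1,\dots,x_b,w].$$

By induction on $x_b-x_0$, a divided difference at distinct non-negative integers is a convex combination of divided differences of the same order at consecutive non-negative integers.

**Step 3** *(summation).* At the nodes $l,\dots,l+a+1$, the divided difference of $U\theta^ag$ equals $(U\partial^{a+1}\theta^ag)(l)/(a+1)!$. By Lemma 3, each term of (9) with $|S|=a+1$ therefore has modulus at most $4(2eB)^{2a}/(a+1)!$. There are at most $r^a/a!$ such terms. The total is at most

$$4\sum_{a\ge0}\frac{(2eB\sqrt r)^{2a}}{(a!)^2}\le4e^{4eB\sqrt r}\le 4e^{11B\sqrt r}.\qquad∎$$

### 4.3. Inverting the mean diagram

**Proposition 5** (Stability). *For all spectra $p,q$ and every real $K$ with $0<K\le\sqrt D$,*

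$$T(p,q)\lesssim\frac\varphi K+e^{11K}\Big(T\big(m(p),m(q)\big)+\frac\varphi{\sqrt d}\Big).$$

*Proof.* Put $B=K/\sqrt D$.

**Step 1** *(a dual function).* For $x\ge0$, let $\sigma(x)$ be the sign of $\#\{i:np_i>x\}-\#\{i:nq_i>x\}$, and let $g_0(x)=\int_0^x\sigma$. Because $p$ and $q$ are both sorted,

$$n\|p-q\|_1=\sum_ig_0(np_i)-\sum_ig_0(nq_i).$$

**Step 2** *(smoothing).* Let $J$ be the probability density on $\mathbb R$ proportional to $(\sin(Bu/4)/u)^4$. It is even, has exponential type $B$, and satisfies $\int|u|J(u)\,du\lesssim1/B$. Put

$$h(t)=\int J(t-w)\,\sigma(w^2)\,dw.$$

This is an even entire function of exponential type at most $B$, bounded by $1$ on $\mathbb R$. By Phragmén–Lindelöf, $|h(t)|\le e^{B|\operatorname{Im}t|}$. Hence $g'(z)=h(\sqrt z)$ and $g(0)=0$ define an entire function with $\|g'\|_B\le1$.

The function $H(t)=\int J(u)\int_t^{t-u}\sigma(w^2)\,dw\,du$ satisfies $|H|\lesssim1/B$, and $H'(t)=h(t)-\sigma(t^2)$ almost everywhere. Integration by parts gives

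$$|g(x)-g_0(x)|=\Big|\int_0^{\sqrt x}2tH'(t)\,dt\Big|\lesssim\frac{\sqrt x}B.$$

Since $\sum_i\sqrt{np_i}\le\sqrt{dn}$, and likewise for $q$,

$$n\|p-q\|_1\le\sum_ig(np_i)-\sum_ig(nq_i)+O\big(\sqrt{dn}/B\big).\tag{10}$$

**Step 3** *(a Lipschitz statistic with the right mean).* Let $\bar F(\lambda)=F_g(\lambda_1,\dots,\lambda_D)$. By Lemma 4, $\bar F$ is $4e^{11K}$-Lipschitz in $\ell^1$ on all diagrams.

Take an infinite word of independent letters drawn from $p$. Let $\lambda$ be the RSK shape of its first $n$ letters. Let $\tilde\lambda$ be the shape of a prefix whose length is an independent Poisson variable of mean $n$. Then $\mathbb E\|\lambda-\tilde\lambda\|_1\le\sqrt n$. By (4), which also justifies exchanging sum and expectation,

$$\mathbb EF_g(\tilde\lambda)=\sum_ig(np_i).$$

The statistics $F_g(\tilde\lambda)$ and $\bar F(\tilde\lambda)$ can differ only if $\ell(\tilde\lambda)>D$, which forces $\ell(\tilde\lambda)\ge4\sqrt n$. Lemma 4, Cauchy–Schwarz and (3) give

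$$\mathbb E|F_g(\tilde\lambda)-\bar F(\tilde\lambda)|\le\sum_{k\ge4\sqrt n}4e^{11\sqrt k}\,\big(\mathbb E|\tilde\lambda|^2\big)^{1/2}\,2^{-k/2}\lesssim1,$$

since $\mathbb E|\tilde\lambda|^2\le2n^2\le k^4$ in this range. Therefore

$$\Big|\mathbb E_p\bar F-\sum_ig(np_i)\Big|\lesssim e^{11K}\sqrt n,\tag{11}$$

and the same holds for $q$.

**Step 4** *(comparison).* Draw diagrams independently from $P_p$ and $P_q$. The Lipschitz bound and Lemma 2 give

$$|\mathbb E_p\bar F-\mathbb E_q\bar F|\le4e^{11K}\big(n\|m(p)-m(q)\|_1+6\sqrt{Dn}\big).$$

Combine this with (10) and (11), divide by $n$, and use $\sqrt{dD/n}\le3\varphi$. ∎

### 4.4. The main result

**Theorem 6** (Robust spectrum estimation). *For every $n\ge1$, every state $\rho$ on $\mathbb C^d$ and every $\varepsilon$-noisy input $\omega$, the estimator (8) satisfies*

$$\mathbb E^\omega\, T(\hat p,p)\le\varepsilon+C\varphi/\Lambda.$$

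*Proof.* Suppose first that $\varepsilon>\varphi$. Then $\Lambda\le2$, and $\varphi<1$, so $\varphi=d/\sqrt n$. By (2), $T(m(q),q)\le\varphi/2$ for every spectrum $q$. Since $\lambda/n$ is a candidate in (8),

$$T(\hat p,\lambda/n)\le T(\hat p,m(\hat p))+T\big(m(\lambda/n),\lambda/n\big)\le\varphi.$$

Theorem 1 and (2) give $\mathbb E^\omega T(\hat p,p)\le\varepsilon+3\varphi/2\le\varepsilon+3\varphi/\Lambda$.

Now suppose that $\varepsilon\le\varphi$. We may assume $\varphi<\Lambda$, since $T\le1$. We claim that $\sqrt D\gtrsim\Lambda$. If $D=d$, this follows from $\Lambda\le\log(e+d)$. Otherwise $n<d^2$, and

$$\sqrt D\ge n^{1/4}=\sqrt d/\varphi\ge\sqrt d/\Lambda\gtrsim\Lambda.$$

We can thus apply Proposition 5 with $K=c\Lambda$, for a small constant $c\le1/44$. Since $\min\{d,\varphi/\varepsilon\}\ge1$, we have $\varepsilon+\varphi/\sqrt d\lesssim\varphi e^{-\Lambda/2}$. Taking $q=\hat p$, averaging over the outcome and using Lemma 2 gives

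$$\mathbb E^\omega\, T(\hat p,p)\lesssim\varphi/\Lambda+e^{\Lambda/4}\,\varphi\,e^{-\Lambda/2}\lesssim\varphi/\Lambda.\qquad∎$$

## 5. Optimality of the rate

The hard spectra are proportional to $(1+y_1,1+y_2,\dots,1,\dots,1)$, with $0\le y_i\le Y$ and

$$Y=\frac d{6400\sqrt n}=\frac{\varphi\max\{1,\varphi\}}{6400}.$$

In this section and in the appendix we set $k=\lceil\max\{1,\varphi\}\rceil$, so that $Y/k\asymp\varphi$.

### 5.1. Matching moments

**Lemma 7** (Two quadratures). *For every integer $K\ge k$ there are probability measures $\tau,\tau'$ on $[0,Y]$, each with at most $4K$ atoms, such that:*

(i) *their moments agree up to order $K$, and their common mean is at most $1$;*

(ii) *some $1$-Lipschitz function $\psi:\mathbb R\to[0,\infty)$ vanishes at $0$ and on the support of $\tau$, and satisfies $\int\psi\,d\tau'\ge Y/(16kK)$.*

*Proof.* The trigonometric polynomial $G(\alpha)=\sin^2(k\alpha/2)/\sin^2(\alpha/2)$ has degree $k-1$ and average $k$. Its square has average $k(2k^2+1)/3$. Let $w$ be $G^2$ normalised to have average one, and put $x(\alpha)=Y\sin^2(\alpha/2)$ and $M=4K$.

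Define $\tau$ by placing mass $w(\alpha)/M$ at $x(\alpha)$ for each even multiple $\alpha$ of $\pi/M$ in $[0,2\pi)$. Define $\tau'$ in the same way using the odd multiples. Both grids average trigonometric polynomials of degree less than $M$ exactly. Hence both measures have mass one, and their first $K$ moments agree. Since $G(\alpha)\sin^2(\alpha/2)\le1$, the mean is at most $3Y/(2k^2)\le1$.

Let $\psi$ be the distance to the set $\{x(2\pi j/M):j\in\mathbb Z\}$. For an odd multiple $\alpha\in(0,\pi)$ of $\pi/M$,

$$\psi(x(\alpha))=Y\sin\frac\pi{2M}\cdot\min_\pm\sin\Big(\alpha\pm\frac\pi{2M}\Big)\ge\frac{Y\sin\alpha}{2M}\ge\frac{Y\sin^2(k\alpha)}{2Mk}.$$

The final bound also holds on $(\pi,2\pi)$ by symmetry. The function $w(\alpha)\sin^2(k\alpha)$ has degree less than $M$, and it has average $1/2$ because $w$ has degree less than $2k$. This proves (ii). ∎

### 5.2. Schur polynomials with few non-unit arguments

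Write

$$S^N_\mu(y_1,\dots,y_L)=\frac{s_\mu(1+y_1,\dots,1+y_L,1^{N-L})}{s_\mu(1^N)}.$$

The next lemma shows that $\log S_\mu^N$ is almost additive in the $y_j$, with an analytic summand. Matching moments will therefore make it almost constant.

**Lemma 8** (Analytic approximation). *Let $W\ge1$, and let $\mu$ be a diagram with $\mu_1\le W$ and $\ell(\mu)\le\min\{N,W\}$. There is a function $\Phi$, holomorphic and bounded by $N$ on $|z|\le N/(80W)$, such that for $1\le L\le N/2$ and $0\le y_j\le N/(160W)$,*

$$\Big|\log S_\mu^N(y_1,\dots,y_L)-\sum_{j=1}^L\Phi(y_j)\Big|\lesssim L(L+\log N).$$

*Proof.* **Step 1** *(reduction to one variable).* The branching rule for Schur polynomials expresses $S^N_\mu(y_1,\dots,y_L)$ as a combination of the quantities $S_\nu^{N-1}(y_2,\dots,y_L)$, where $\mu/\nu$ is a horizontal strip. The coefficients are $(1+y_1)^{|\mu/\nu|}s_\nu(1^{N-1})/s_\mu(1^N)$. They are non-negative and sum to $S_\mu^N(y_1)$. Each strip has at most $W$ boxes.

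By iterating this identity, it suffices to prove

$$\log S_\nu^{N'}(y)=\Phi(y)+O(L+\log N)\tag{12}$$

whenever $N-L<N'\le N$, $\nu\subseteq\mu$, $\ell(\nu)\le N'$ and $|\mu/\nu|\le LW$. Our function will satisfy $\Phi(0)=0$. We therefore assume $0<y\le N/(160W)$, and put $t=\log(1+y)$.

**Step 2** *(a variational formula).* For $u>\nu_1-1$, define

$$r_j=u+j-\nu_j,\qquad A_\nu(u)=tu-\sum_{j\le N'}\log r_j.$$

A sum of independent exponential variables with the distinct rates $r_j$ has density

$$f_u(t)=\Big(\prod_ir_i\Big)\sum_j\frac{e^{-r_jt}}{\prod_{i\ne j}(r_i-r_j)}.$$

Formula (6) can thus be written as

$$S_\nu^{N'}(y)=(N'-1)!\;y^{1-N'}e^{tN'}\,e^{A_\nu(u)}f_u(t).$$

Choose $u$ to minimise the convex function $A_\nu$, so that $\sum_j1/r_j=t$. The density $f_u$ is then log-concave, with mean $t$ and variance $\sum_jr_j^{-2}\in[t^2/N',t^2]$. A log-concave density of variance one takes a value in $[1/8,1]$ at its mean [LV07, Lemma 5.5]. Hence $1/8\le tf_u(t)\le\sqrt{N'}$.

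Dividing by the same identity for the empty diagram gives

$$\log S_\nu^{N'}(y)=\min A_\nu-\min A_\emptyset+O(\log N).\tag{13}$$

**Step 3** *(removing the dependence on $\nu$ and $N'$).* At the minimiser,

$$t\ge\sum_{j\le N'}\frac1{u+j}\ge\log\Big(1+\frac{N'}{u+1}\Big).$$

It follows that $u\ge N'/y-1\ge N/(4y)\ge40W$. Similarly, $t\le\log(1+N'/(u-W))$ gives $u\le N/y+W$. Both minima in (13) are therefore attained in $I=[N/(4y),2N/y]$.

Writing $\kappa$ for the content of a box, set

$$A(u)=tu-\int_0^N\log(u+s)\,ds,\qquad h_\nu(u)=\sum_{\square\in\nu}\log\Big(1+\frac1{u-\kappa}\Big).$$

Telescoping along rows shows that $A_\nu=A_\emptyset+h_\nu$. The following three estimates hold on $I$:

- $0\le h_\mu-h_\nu\le LW/(u-W)\le L$;
- $\sum_{j\le N}\log(u+j)$ differs from $\int_0^N\log(u+s)\,ds$ by at most $\log(1+N)$;
- $\sum_{N'<j\le N}\log(u+j)$ varies by at most $L\log8$.

Thus, on $I$, the function $A_\emptyset-A$ is constant up to $O(L+\log N)$. The constant cancels in (13), and (12) holds with

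$$\Phi(y)=\min_I(A+h_\mu)-\min_IA.\tag{14}$$

**Step 4** *(analytic continuation).* Put $v_0=N/(40W)$. For complex $v$ with $|v|\le v_0$, define

$$\gamma(v)=\sum_{\square\in\mu}\frac{v^2}{(N-\kappa v)(N-(\kappa-1)v)},\qquad\Psi(v)=(1+v)e^{\gamma(v)}-1.$$

We have $|\kappa|,|\kappa-1|\le W$ and $|\mu|\le W\min\{N,W\}$. Therefore

$$|\gamma(v)|\le\frac{2|\mu||v|^2}{N^2}\le\min\Big\{\frac1{800},\frac{|v|}{20}\Big\},\qquad|\Psi(v)-v|\le2(1+|v|)|\gamma(v)|\le\frac{|v|}4.$$

By Rouché's theorem, for $|y|<3v_0/4$ the equation $\Psi(v)=y$ has exactly one root $v(y)$ in $|v|<v_0$, and this root is holomorphic in $y$. For the positive $y$ considered above, $v(y)$ is real by conjugation symmetry and lies in $[4y/5,4y/3]$.

Both $A$ and $h_\mu$ are convex on $I$, with

$$A'(N/v)=t-\log(1+v),\qquad h_\mu'(N/v)=-\gamma(v).$$

The two minima in (14) are thus attained at $N/v(y)$ and $N/y$, respectively. Substitute these points into $A(u)=u(t-\log(1+N/u))-N\log(u+N)+N$. With $v=v(y)$, we obtain

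$$\Phi(y)=N\Big(\frac{\gamma(v)}v+\gamma(v)-\log\frac{\Psi(v)}v\Big)+\sum_{\square\in\mu}\log\Big(1+\frac v{N-\kappa v}\Big).$$

The right side is holomorphic in $|v|<v_0$ and vanishes at $v=0$. Its modulus is at most

$$N\Big(\frac1{20}+\frac1{800}+\log\frac43\Big)+\frac{2|\mu|}{39W}<N.$$

This gives the required extension to $|y|\le v_0/2$. ∎

### 5.3. Making two spectra indistinguishable

**Proposition 9** (Lower bound under noise). *There are constants $d_0,C_0$ with the following property. Let $d\ge d_0$, and let $K$ be an integer with $k\le K\le d^{1/10}$. If*

$$\varepsilon\ge C_0\,\varphi K\big(2^{-K/2}+d^{-1/5}\big),$$

*then $R(n,d,\varepsilon)\gtrsim\varphi/K$.*

*Proof.* Put $L=\lfloor\sqrt d\rfloor$, $M=4K$, $b=\lfloor d/(2L)\rfloor$ and $W=20\sqrt n$. Then $Y=d/(320W)$.

**Step 1** *(rounding).* Take $\tau,\tau'$ and $\psi$ from Lemma 7. We form a list $y$ of length $L$. First include $\lfloor(L-M)\tau(\{x\})\rfloor$ copies of each atom $x$ of $\tau$. Between $M$ and $2M$ places remain. Fill them with a common value in $[0,Y]$, chosen so that $\sum_jy_j=(L-M)\int x\,d\tau$. This is possible because rounding lost at most $MY$ from the sum. Form $y'$ from $\tau'$ in the same way.

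The two lists have equal sums. Their counting measures differ from $(L-M)\tau$ and $(L-M)\tau'$, respectively, by signed measures of total absolute mass at most $3M$.

Let $f$ be holomorphic on $|z|\le2Y$. On $[0,Y]$, its Taylor remainder after degree $K$ is at most $2^{-K}\sup|f|$. Moment matching gives

$$\Big|\sum_jf(y_j)-\sum_jf(y'_j)\Big|\lesssim(L2^{-K}+K)\sup_{|z|\le2Y}|f(z)|.\tag{15}$$

For large $d$ we also have

$$\sum_j\psi(y_j')-\sum_j\psi(y_j)\ge\frac{(L-M)Y}{16kK}-6MY\gtrsim\frac{L\varphi}K.\tag{16}$$

**Step 2** *(the spectra).* Let $x\in\mathbb R^d$ consist of $b$ copies of the block $(1+y_j)_{j\le L}$, followed by ones. Define $x'$ from $y'$ likewise. The two vectors have the same sum $Z\in[d,2d]$. Let $p$ and $q$ be the sorted versions of $x/Z$ and $x'/Z$.

The function $\sum_i\psi(x_i-1)$ is symmetric and $1$-Lipschitz in $\ell^1$. Since $bL\ge d/4$, (16) gives

$$T(p,q)\gtrsim\varphi/K.$$

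**Step 3** *(comparing likelihoods).* Let $\mathcal G$ be the set of outcomes with $\lambda_1-\lambda_d\le W$ and $\ell(\lambda)\le W$. Since $p_1-p_d\le Y/d\le n^{-1/2}$, (2) gives $\mathbb E_p(\lambda_1-\lambda_d)\le5\sqrt n$. Markov's inequality and (3) then give $P_p(\mathcal G)\ge1/2$. We claim that

$$\Big|\log\frac{P_p(\lambda)}{P_q(\lambda)}\Big|\lesssim d^2\big(2^{-K}+d^{-2/5}\big)\qquad(\lambda\in\mathcal G).\tag{17}$$

The likelihood ratio equals $s_\lambda(x)/s_\lambda(x')$. Remove the $\lambda_d$ full columns of $\lambda$ to obtain a diagram $\lambda^\circ$, so that

$$s_\lambda(x)=\Big(\prod_ix_i\Big)^{\lambda_d}s_{\lambda^\circ}(x).$$

We change $x$ into $x'$ one block at a time, and bound the change in the logarithm of each factor.

The first factor matters only if $\lambda_d>0$. In that case $d\le W$, so $Y\le1/320$. The function $f(z)=\lambda_d(\log(1+z)-z)$ is then holomorphic on $|z|\le2Y$ and bounded there by $(n/d)(2Y)^2\le d$. Because the two lists have equal sums, (15) bounds the change per block by $O(d(L2^{-K}+K))$.

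For the second factor, let $\xi$ denote the other $b-1$ blocks, and put $N=d-(b-1)L\in[d/2,d]$. Then

$$s_{\lambda^\circ}(1+y,1^{N-L},\xi)=\sum_{\mu\subseteq\lambda^\circ,\ \ell(\mu)\le N}S_\mu^N(y)\;s_\mu(1^N)\,s_{\lambda^\circ/\mu}(\xi).$$

The coefficients of $S_\mu^N(y)$ are non-negative and are unaffected when this block changes. Every $\mu$ in the sum satisfies the hypotheses of Lemma 8, and $Y\le N/(160W)$. Lemma 8 and (15) give, uniformly in $\mu$,

$$\big|\log S_\mu^N(y)-\log S_\mu^N(y')\big|\lesssim d(L2^{-K}+K)+L(L+\log d).$$

The same bound therefore holds for the logarithm of the sum. Adding over the $b$ blocks gives $O(d^22^{-K}+Kd^{3/2})$, which proves (17).

**Step 4** *(the noisy inputs).* Let $Q=P_p(\,\cdot\mid\mathcal G)$, $\rho=\operatorname{diag}(p)$ and $\rho'=\operatorname{diag}(q)$. Define the states

$$\omega=\sum_{\lambda\in\mathcal G}\frac{Q(\lambda)}{P_p(\lambda)}\,\Pi_\lambda\rho^{\otimes n},\qquad\omega'=\sum_{\lambda\in\mathcal G}\frac{Q(\lambda)}{P_q(\lambda)}\,\Pi_\lambda\rho'^{\otimes n}.$$

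Each is obtained by reweighting the blocks of a tensor power. Hence

$$\mathrm{KL}(\omega\|\rho^{\otimes n})=\mathrm{KL}(Q\|P_p)\le\log2,$$

and, by (17),

$$\mathrm{KL}(\omega'\|\rho'^{\otimes n})=\mathrm{KL}(Q\|P_q)\lesssim d^2(2^{-K}+d^{-2/5}).$$

We have $d/\sqrt n=\varphi\max\{1,\varphi\}\le\varphi K$. So for $C_0$ large enough, (7) shows that $\omega$ and $\omega'$ are $\varepsilon$-noisy inputs for $\rho$ and $\rho'$, respectively.

Now conjugate the target by a Haar-random unitary $V$, and the input by $V^{\otimes n}$. This preserves the spectrum and the noise level. Both inputs are permutation invariant, so by Schur's lemma both average to

$$\sum_\lambda Q(\lambda)\,\frac{\Pi_\lambda}{\operatorname{Tr}\Pi_\lambda}.$$

Every estimator therefore has the same output law in the two cases. By the triangle inequality, its average error is at least $T(p,q)/2$ in one of them. ∎

### 5.4. The minimax rate

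**Theorem 10** (Minimax rate). *For all $n\ge1$, $d\ge2$ and $\varepsilon\in[0,1]$,*

$$c\min\{1,\ \varepsilon+\varphi/\Lambda\}\ \le\ R(n,d,\varepsilon)\ \le\ \min\{1,\ \varepsilon+C\varphi/\Lambda\}.$$

*Proof.* The upper bound is Theorem 6.

For the floor we use the two-point argument of [VM26]. The tensor power of $\operatorname{diag}(1-\varepsilon/2,\varepsilon/2,0,\dots,0)$ is an $\varepsilon$-noisy input both for this state and for $\operatorname{diag}(1,0,\dots,0)$. Thus $R\ge\varepsilon/4$.

It remains to show that $R\gtrsim\min\{1,\varphi/\Lambda\}$. The noiseless lower bound ([Wan26, Theorem 5.15]; see Appendix A) gives

$$R(n,d,\varepsilon)\ge R(n,d,0)\gtrsim\min\{1,\varphi/\log d\}.\tag{18}$$

This suffices if $d$ is bounded, if $\varphi\ge\log d$, or if $\Lambda\ge\frac1{10}\log d$.

In the remaining case, $\Lambda=\log(e+\varphi/\varepsilon)$, and so $\varepsilon/\varphi\ge e^{-\Lambda}\ge d^{-1/10}$. Put $K=\lceil\max\{C_1\Lambda,\varphi\}\rceil$. For a large enough constant $C_1$ we have $C_0K2^{-K/2}\le e^{-\Lambda}/2$. Since $K=O(\log d)$, for large $d$ we also have $K\le d^{1/10}$ and $C_0Kd^{-1/5}\le e^{-\Lambda}/2$. Proposition 9 then gives

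$$R\gtrsim\varphi/K\gtrsim\min\{1,\varphi/\Lambda\}.\qquad∎$$

**Corollary 11** (Copy complexity). *There is a constant $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $0\le\varepsilon\le\delta/2$. With $\Gamma=\log\min\{d,\delta/\varepsilon\}$, the least $n$ for which $R(n,d,\varepsilon)\le\delta$ has order*

$$d^2\min\{(\delta\Gamma)^{-2},(\delta\Gamma)^{-4}\}.$$

*Proof.* Write $\varphi=a\delta\Gamma$. Since $\Gamma\ge\log2$, the definition of $\Lambda$ gives

$$\frac1{1+|\log a|}\lesssim\frac\Lambda\Gamma\lesssim1+|\log a|.$$

By Theorem 10, $R\le\delta$ when $a$ is below a small constant. If $\delta_0$ is small enough, then $R>\delta$ when $a$ is above a large constant. Finally, $n=d^2\min\{\varphi^{-2},\varphi^{-4}\}$. The resulting threshold is bounded below by a positive constant, so rounding $n$ does not affect its order. ∎

**Remark 12** (Neither side of (1) is tight). Take $n=d^2$ and $\varepsilon=1/\log d$. The two sides of (1) have orders $1/\log d$ and $1$, while $R\asymp1/\log\log d$. In particular, no algorithm has error $O(\varepsilon+R(n,d,0))$ on all $\varepsilon$-noisy inputs.

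## 6. Discussion and open questions

Under Wasserstein noise, the floor and the statistical error interact. Gaining a factor $K$ over $\varphi$ requires resolving features of the Young diagram of size $\varphi e^{-\Theta(K)}$, and noise far below the target precision can erase those features.

### Open questions

1. **Narrower noise models.** The inputs in Proposition 9 are correlated across all registers. Our new lower bound therefore makes no claim about product noise. Does it hold for an adversary who may act on only $\varepsilon n$ registers?
2. **Computation.** We have not analysed the cost of solving (8). Can the same guarantee be obtained with polynomial-time post-processing?

## Appendix A. The noiseless lower bound

The bound (18) is due to Wang, who states it for large dimension and small error. For completeness, we verify it for all $n\ge1$ and $d\ge2$, using the standard method of moment-matched priors and Poissonisation.

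For bounded $d$, compare the commuting states with spectra $(\frac12,\frac12,0,\dots)$ and $(\frac12+s,\frac12-s,0,\dots)$, where $s=1/(4\sqrt n)$. By Pinsker's inequality, their tensor powers are within trace distance $1/2$. Le Cam's two-point bound gives $R\ge s/4\ge\varphi/(16d)$.

For large $d$, put $K=\lceil\log d\rceil$. If $\varphi>K$, increase $n$ until $K/2\le\varphi\le K$, which cannot increase $R(n,d,0)$. It thus suffices to prove $R\gtrsim\varphi/K$ when $\varphi\le K$.

*Two priors.* Let $r=\lfloor d/2\rfloor$. Draw $y_1,\dots,y_r$ independently, either all from $\tau$ or all from $\tau'$ (Lemma 7). For a Haar-random unitary $V$, put

$$X=V\operatorname{diag}(1+y_1,\dots,1+y_r,1,\dots,1)V^\dagger,\qquad Z=\operatorname{Tr}X,\qquad\rho=X/Z.$$

The mean $\bar Z=\mathbb EZ\in[d,2d]$ is the same under both priors. The function $\Theta(p)=\bar Z^{-1}\sum_i\psi(\bar Zp_i-1)$ is $1$-Lipschitz in $\ell^1$. At $p=\operatorname{spec}\rho$, it differs from $\bar Z^{-1}\sum_i\psi(y_i)$ by at most $|Z/\bar Z-1|$.

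By Chebyshev's inequality, with probability $0.99$ the value $\Theta(p)$ is within $O(Y/\sqrt d)$ of a deterministic centre. The centre is $0$ under the first prior and at least $cY/(kK)$ under the second. This gap dominates the fluctuations for large $d$.

An estimator whose risk is a small enough multiple of $\varphi/K$ therefore identifies the prior with probability $0.9$. Put $\beta=10n/d$. Given a Poisson number of copies with mean $\beta Z\ge10n$, we can then identify the prior with probability at least $0.8$. The state of these copies is

$$\Omega(X)=e^{-\beta\operatorname{Tr}X}\bigoplus_{j\ge0}\frac{\beta^jX^{\otimes j}}{j!}.$$

*Indistinguishability.* Switch the laws of the $y_i$ one at a time. At each step, condition on the other $r-1$ values and their eigenvectors. Then $X=X_1\oplus X_2$, where $X_2$ is known and $X_1=1+y|v\rangle\langle v|$. The unit vector $v$ is uniform in a known space of dimension $N=d-r+1$.

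The state $\Omega(X)$ is obtained from $\Omega(X_1)$ by randomly interleaving its registers with those of $\Omega(X_2)$. It therefore suffices to compare the averages of $\Omega(X_1)$. After averaging over $v$, this state is maximally mixed within each Schur–Weyl block, and block $\mu$ has weight

$$P_y(\mu)=e^{-\beta(N+y)}\,\frac{\beta^{|\mu|}\dim\mu}{|\mu|!}\,s_\mu(1+y,1^{N-1}).$$

Schur orthogonality gives $s_\mu(A)s_\mu(A')/s_\mu(1^N)=\int_{U(N)} s_\mu(AVA'V^\dagger)\,dV$. Together with $\sum_{|\mu|=j}\dim\mu\cdot s_\mu(A)=(\operatorname{Tr}A)^j$, this yields

$$\sum_\mu\frac{P_y(\mu)P_{y'}(\mu)}{P_0(\mu)}=\int_{U(N)}e^{\beta yy'|V_{11}|^2}\,dV=\sum_{j\ge0}\frac{(\beta yy')^j}{N(N+1)\cdots(N+j-1)}.$$

The first $K$ moments of $\tau$ and $\tau'$ agree, and $\beta Y^2/N<10^{-6}$. By Cauchy–Schwarz,

$$\Big\|\int P_y\,d(\tau-\tau')(y)\Big\|_1^2\le\sum_{j>K}\Big(\frac{\beta Y^2}N\Big)^j\le d^{-4}.$$

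Summing over the $r$ steps, the two averaged states are within trace distance $1/d$. They cannot be distinguished with probability $0.8$, which proves (18). ∎
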